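# Choosing the Most Likely Hypothesis in Credal Networks with Full Evidence: Approximation Exponents That Are Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a credal network, a cautious choice of most likely hypothesis is one whose lower posterior probability is largest. We determine how well this choice can be approximated when every variable is either observed or part of the hypothesis. Let $p^*$ be the optimal lower probability. For any graph and any separately specified polytopes of local distributions, polynomially many most probable explanation (MPE) computations yield a hypothesis with lower probability at least $(p^*)^3$. They also yield a lottery over hypotheses that attains $(p^*)^2$ in geometric mean. A single MPE computation attains the exponent $1+\kappa$, where $\kappa\ge1$ measures the asymmetry of the local sets; for probability intervals, $\kappa=1$. We prove matching lower bounds for polynomial-time algorithms on networks of treewidth at most three. The exponent 2 is optimal for lotteries unless P = NP, and $\min\{1+\kappa,3\}$ is optimal for deterministic choice under the exponential time hypothesis (ETH).

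## 1 INTRODUCTION

A credal network describes a set of Bayesian networks by allowing each local distribution to range over a credal set [8]. Its conclusions are robust against errors in the parameters, but they are expensive: computing a lower posterior probability is NP-hard even in trees [17]. It is therefore useful to know when a credal computation can be handed over to algorithms for precise networks.

Bolt, De Bock and Renooij [5] showed that some credal sets can be replaced by single distributions without affecting the lower probability $\underline{\Pr}(\mathbf h\mid\mathbf e)$ of a given hypothesis. For certain classifiers with full evidence, all of them can. The underlying categorisation of parameters was extended in [6]. The replacement depends on $\mathbf h$, however, so a search among exponentially many hypotheses involves as many different Bayesian networks. Choosing the most likely hypothesis is listed in [5] as future work.

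We study this problem for the $\Gamma$-maximin criterion [21], which selects a hypothesis of largest lower posterior probability $p^*$. Related work enumerates undominated state sequences [4], tests whether a given explanation is robust [3], or optimises bounds on joint probabilities [15]. The posterior criterion differs in that the normalising constant $\Pr(\mathbf e)$ varies with the parameters. We know of no earlier approximation guarantee for it.

Probabilities multiply when independent networks are combined, so we measure quality by the exponent $\alpha$ in a guarantee $(p^*)^\alpha$. Table 1 gives our results. The algorithms apply to every graph and never compute a lower posterior probability. The lower bounds hold at treewidth three, where the algorithms take polynomial time. Thus the shape of the local credal sets determines the best deterministic exponent, and for general sets a lottery does strictly better than any polynomial-time deterministic choice, assuming ETH.

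**Table 1:** Approximation exponents when all variables outside the hypothesis are observed.

| local credal sets | output | exponent | MPE computations | optimal assuming |
|---|---|---|---|---|
| intervals, 2-monotone | hypothesis | $2$ | one | P ≠ NP |
| $\kappa$-balanced, $1\le\kappa\le2$ | hypothesis | $1+\kappa$ | one | ETH |
| arbitrary | hypothesis | $3$ | polynomially many | ETH |
| arbitrary | lottery | $2$ | polynomially many | P ≠ NP |

The closest earlier result comes from robust optimisation. Kasperski and Zieliński [14] showed that optimising for midpoint costs approximates min–max regret with interval costs within a factor two; see [13] for recent hardness results on that problem. The algorithm in the first row of Table 1 adapts their idea. Our problem has two further features: general credal sets have no suitable midpoint, and a hypothesis competes with the sum of all others instead of the best one. The lower bound of three uses both.

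Section 2 fixes the notation. Section 3 develops the algorithms and Section 4 proves the lower bounds. Section 5 concludes and lists the cases that remain open.

## 2 NOTATION

The finite-valued variables $\mathbf V$ of a network are partitioned into hypothesis variables $\mathbf H$ and evidence variables $\mathbf E$. That there are no other variables is what we mean by *full evidence*, and it is assumed throughout. The evidence $\mathbf e$ is fixed, and a *hypothesis* $\mathbf h$ is a joint value assignment to $\mathbf H$.

For each variable $V$ and each assignment $\boldsymbol\pi$ to its parents, a credal network specifies a non-empty polytope $\mathcal M(V\mid\boldsymbol\pi)$ of distributions by rational linear inequalities. Choosing a distribution from each polytope separately gives a set $\mathbb B$ of Bayesian networks. As in [5], we require $\Pr(\mathbf e)>0$ in all of them. We write

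$$p(\mathbf h)=\min_{\mathcal B\in\mathbb B}\Pr(\mathbf h\mid\mathbf e),\qquad \rho(\mathbf h)=-\ln p(\mathbf h).$$

A hypothesis that maximises $p$ is denoted by $\mathbf h^*$, and $p^*$ and $\rho^*$ are its values.

An algorithm has *exponent* $\alpha$ if its output always satisfies $\rho(\hat{\mathbf h})\le\alpha\rho^*$, that is, $p(\hat{\mathbf h})\ge(p^*)^\alpha$. A *lottery* $\mu$ is an explicit list of hypotheses with rational probabilities. An algorithm that outputs a lottery has exponent $\alpha$ if always $\mathbb E_{\mathbf h\sim\mu}\,\rho(\mathbf h)\le\alpha\rho^*$. All our algorithms are deterministic; any randomness lies in drawing from the lottery afterwards.

An *entry* of $V$ is a pair $a=(v,\boldsymbol\pi)$ compatible with $\mathbf e$. Its parameter is $\theta(a)=\Pr(v\mid\boldsymbol\pi)$, with minimum $\underline\theta(a)$ and maximum $\overline\theta(a)$. A hypothesis selects one entry $a_V(\mathbf h)$ of every variable, and

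$$\Pr(\mathbf{he})=\prod_{V\in\mathbf V}\theta(a_V(\mathbf h)).\tag{1}$$

An entry is *admissible* if $\underline\theta(a)>0$, and a hypothesis is admissible if all its entries are. Let $\gamma$ be the product of $\underline\theta(a)$ over all admissible entries; it has polynomially many bits. Admissible hypotheses have $p(\mathbf h)\ge\gamma$, and all others have $p(\mathbf h)=0$. We assume that an admissible hypothesis exists, since otherwise every answer is optimal.

An *MPE computation* takes a positive weight for each admissible entry, given as a rational number or by a rational logarithm. It returns an admissible hypothesis with the largest product of weights. This is the usual MPE problem: after scaling, the weights are the likelihoods of an observed child of each family in an otherwise uniform Bayesian network, with likelihood zero for inadmissible entries. It takes polynomial time for bounded treewidth, where treewidth always refers to the moral graph.

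## 3 CHOOSING A HYPOTHESIS BY MPE COMPUTATIONS

We first bound differences in $\rho$ by a quantity that decomposes over the variables. We then use this quantity to choose a hypothesis, with one MPE computation in Section 3.2 and with several in Section 3.3.

### 3.1 Comparing two hypotheses

For admissible entries $a$ and $b$ of $V$, let

$$\Delta_V(a,b)=\max_{\mathcal B\in\mathbb B}\frac{\theta(b)}{\theta(a)}.$$

If $a$ and $b$ have different parent assignments, this equals $\overline\theta(b)/\underline\theta(a)$. Otherwise it is the value of a linear-fractional programme over one credal set. In both cases it is computable in polynomial time. The parameters of different variables vary independently, so for admissible hypotheses Equation (1) gives

$$d(\mathbf h,\mathbf h'):=\ln\max_{\mathcal B\in\mathbb B}\frac{\Pr(\mathbf h'\mathbf e)}{\Pr(\mathbf{he})}=\sum_{V\in\mathbf V}\ln\Delta_V\big(a_V(\mathbf h),a_V(\mathbf h')\big).\tag{2}$$

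The function $d$ can be negative and need not be symmetric. The next proposition collects the properties that we use.

**Proposition 1** *Suppose that a credal network has at least two admissible hypotheses. For all admissible $\mathbf h,\mathbf h',\mathbf h''$,*

1. $d(\mathbf h,\mathbf h'')\le d(\mathbf h,\mathbf h')+d(\mathbf h',\mathbf h'')$;
2. $\rho(\mathbf h)\le d(\mathbf h,\mathbf h')+\rho(\mathbf h')$;
3. $d(\mathbf h,\mathbf h')\le\rho(\mathbf h)-\gamma$.

**Proof.** A maximum of a product of positive functions is at most the product of their maxima. This gives the first claim. Applied to

$$\frac{\Pr(\mathbf e)}{\Pr(\mathbf{he})}=\frac{\Pr(\mathbf h'\mathbf e)}{\Pr(\mathbf{he})}\cdot\frac{\Pr(\mathbf e)}{\Pr(\mathbf h'\mathbf e)},$$

it also gives the second.

For $\mathbf h'\ne\mathbf h$, the ratio in Equation (2) is at most $(1-p(\mathbf h))/p(\mathbf h)$. Hence $d(\mathbf h,\mathbf h')\le\rho(\mathbf h)+\ln(1-p(\mathbf h))\le\rho(\mathbf h)-\gamma$. For $\mathbf h'=\mathbf h$, a second admissible hypothesis shows that $p(\mathbf h)\le1-\gamma$, so $\rho(\mathbf h)-\gamma\ge0=d(\mathbf h,\mathbf h)$. □

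If only one hypothesis is admissible, the algorithms below return it. Their proofs therefore assume that there are at least two.

### 3.2 Replacing credal sets by single tables

By Proposition 1, $d(\mathbf h^*,\mathbf h)$ is at most $\rho^*$ for every admissible $\mathbf h$. What we need is a hypothesis for which the reverse quantity $d(\mathbf h,\mathbf h^*)$ is small. The following definition measures how well the two directions can be related locally.

**Definition 1 (Balance)** *Let $\kappa\ge1$. A variable $V$ is $\kappa$-balanced if there are positive weights $\omega_V$ such that, for all admissible entries $a$ and $b$ of $V$,*

$$\frac{\Delta_V(a,b)}{\Delta_V(b,a)^\kappa}\le\frac{\omega_V(b)}{\omega_V(a)}.\tag{3}$$

*A credal network is $\kappa$-balanced if all its variables are.*

A credal set is *2-monotone* if it consists of all distributions that dominate a supermodular lower probability. Examples are all credal sets on a binary variable and all sets defined by probability intervals [7], including $\epsilon$-contamination and the imprecise Dirichlet model.

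**Proposition 2** *If $V\in\mathbf E$, or if all credal sets of $V$ are 2-monotone, then $V$ is 1-balanced with $\omega_V(a)=\underline\theta(a)\,\overline\theta(a)$. Moreover, a $\kappa$-balanced variable is $\kappa'$-balanced for every $\kappa'\ge\kappa$.*

**Proof.** For the first claim it suffices that $\Delta_V(a,b)=\overline\theta(b)/\underline\theta(a)$ whenever $a\ne b$. This holds for entries with different parent assignments, and an evidence variable has no other pairs of distinct entries. In a 2-monotone set, one distribution attains the lower probabilities of any two nested events [20]. For values $v\ne v'$, take the event $\{v\}$ and the complement of $\{v'\}$. The resulting distribution minimises the probability of $v$ and maximises that of $v'$.

For the second claim, raise Inequality (3) to the power $\lambda=(1+\kappa')/(1+\kappa)$. The left-hand side becomes

$$\frac{\Delta_V(a,b)}{\Delta_V(b,a)^{\kappa'}}\cdot\big(\Delta_V(a,b)\Delta_V(b,a)\big)^{\lambda-1}.$$

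The last factor is at least one, so the weights $\omega_V^\lambda$ suffice. □

Not every credal set is 1-balanced. Consider a ternary root variable with the constraints $\theta(v_{i+1})\le2\theta(v_i)$, with indices modulo three. Here $\Delta_V(v_i,v_{i+1})=2$ and $\Delta_V(v_{i+1},v_i)=4$. Constant weights show that the variable is 2-balanced, and multiplying Inequality (3) around the cycle shows that no smaller $\kappa$ is possible.

In a balanced network, one table of weights per variable serves for all hypotheses at once.

**Theorem 1** *Fix a rational $\kappa\ge1$. On $\kappa$-balanced credal networks, exponent $1+\kappa$ is attained with polynomial-time preprocessing and one MPE computation.*

**Proof.** Write $\kappa=s/t$. Raised to the power $t$, Inequalities (3) are multiplicative difference constraints on $\omega_V^t$ with rational data. The Bellman–Ford algorithm finds a rational solution in polynomial time. Let $\hat{\mathbf h}$ be an MPE for these weights.

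Apply Inequality (3) with $a=a_V(\hat{\mathbf h})$ and $b=a_V(\mathbf h^*)$, and multiply over $V$. By the choice of $\hat{\mathbf h}$, the right-hand side is at most one. Therefore

$$d(\hat{\mathbf h},\mathbf h^*)\le\kappa\, d(\mathbf h^*,\hat{\mathbf h})\le\kappa\rho^*.$$

The second part of Proposition 1 now gives $\rho(\hat{\mathbf h})\le(1+\kappa)\rho^*$. □

The lower parameters alone would not do as weights. Let $H$ be binary and uniform, with $\Pr(e\mid h)\in[2t,1]$ and $\Pr(e\mid\overline h)=3t$ for small $t>0$. The largest lower joint probability belongs to $\overline h$. Yet $p(\overline h)=3t/(1+3t)$ tends to zero with $t$, whereas $p(h)=2/5$.

### 3.3 Arbitrary credal sets

Without balance, we obtain the comparison between the two directions of $d$ on average. We use an optimal strategy of the symmetric zero-sum game with payoff $d(\mathbf h,\mathbf h')-d(\mathbf h',\mathbf h)$. Such strategies are known in social choice as maximal lotteries [10], and a game-solving approach to randomised min–max regret appears in [16].

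We need two results of Grötschel, Lovász and Schrijver [11, Theorems 6.4.9 and 6.5.11] on rational polytopes defined by inequalities of polynomial bit length. First, separation and linear optimisation are polynomially equivalent. Second, given either oracle, a rational point of the polytope can be written in polynomial time as a convex combination of polynomially many vertices.

**Theorem 2** *On arbitrary credal networks, a lottery with exponent 2 and a hypothesis with exponent 3 can be found in polynomial time with polynomially many MPE computations.*

**Proof.** Let $x(\mathbf h)$ be the indicator vector of the entries selected by $\mathbf h$. Let $\mathcal P$ be the convex hull of these vectors for the admissible hypotheses. Linear optimisation over $\mathcal P$ is an MPE computation.

Approximate each $\ln\Delta_V(a,b)$ by a rational number, with error at most $\gamma/(2|\mathbf V|)$. By Equation (2), this gives a rational matrix $A$ for which $\tilde d(\mathbf h,\mathbf h')=x(\mathbf h)^\top A\,x(\mathbf h')$ is within $\gamma/2$ of $d(\mathbf h,\mathbf h')$. Consider the polytope

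$$\mathcal P_0=\{x\in\mathcal P:\ x^\top(A-A^\top)\,x(\mathbf h')\le0\text{ for all admissible }\mathbf h'\}.$$

The matrix $A-A^\top$ is antisymmetric, so the associated game has value zero, and $\mathcal P_0$ is non-empty by the minimax theorem. We can separate over $\mathcal P$, and one MPE computation finds a violated additional constraint if there is one. We can therefore find a point of $\mathcal P_0$ and decompose it into vertices of $\mathcal P$. This yields a lottery $\mu$ with

$$\mathbb E_{\mathbf h\sim\mu}\,\tilde d(\mathbf h,\mathbf h')\le\mathbb E_{\mathbf h\sim\mu}\,\tilde d(\mathbf h',\mathbf h)\quad\text{for all admissible }\mathbf h'.$$

Taking $\mathbf h'=\mathbf h^*$ and using the third part of Proposition 1, we find

$$\mathbb E_{\mathbf h\sim\mu}\,d(\mathbf h,\mathbf h^*)\le\mathbb E_{\mathbf h\sim\mu}\,d(\mathbf h^*,\mathbf h)+\gamma\le\rho^*.\tag{4}$$

The second part then gives $\mathbb E_{\mathbf h\sim\mu}\,\rho(\mathbf h)\le2\rho^*$.

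To obtain a single hypothesis, use one more MPE computation to find an admissible $\hat{\mathbf h}$ that minimises $\mathbb E_{\mathbf h\sim\mu}\,\tilde d(\hat{\mathbf h},\mathbf h)$. Comparison with $\mathbf h^*$ shows that

$$\mathbb E_{\mathbf h\sim\mu}\,d(\hat{\mathbf h},\mathbf h)\le\mathbb E_{\mathbf h\sim\mu}\,d(\mathbf h^*,\mathbf h)+\gamma\le\rho^*.$$

Adding Inequality (4) and using the triangle inequality gives $d(\hat{\mathbf h},\mathbf h^*)\le2\rho^*$. Hence $\rho(\hat{\mathbf h})\le3\rho^*$. □

Some hypothesis in the lottery has exponent 2. If lower probabilities can be evaluated, we can simply select it. The next section shows that in general the loss from 2 to 3 is unavoidable, assuming ETH.

## 4 LIMITS OF APPROXIMATION

We first introduce the tools used in the reductions. We then prove the lower bounds for lotteries and for deterministic choice. Finally, we consider trees in which lower probabilities are easy to compute.

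### 4.1 Complexity preliminaries

By the sparsification lemma [12], ETH implies that no deterministic algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$.

A *label cover* instance $\Gamma$ consists of a bipartite graph, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a set of allowed label pairs for each edge. Its value $\operatorname{val}(\Gamma)$ is the largest fraction of edges satisfied by a labelling of the vertices. We use the theorem of Moshkovitz and Raz [18] in the following form.

> For every constant $\delta>0$ there are an alphabet $\Sigma$ and a deterministic polynomial-time reduction from 3-CNF formulas with $n$ clauses to label cover instances over $\Sigma$ of size $n^{1+o(1)}$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\delta$.

An algorithm for our problem returns a hypothesis without revealing its lower probability. To extract information from such an answer, we use a pruning argument from the theory of selective sets [2, 19]. Among formulas $\varphi_1,\dots,\varphi_K$, call $\varphi_c$ *dispensable* if it is not the only satisfiable one.

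**Proposition 3** *Let $K=K(n)\ge2$. Suppose that a procedure finds a dispensable formula among any $K$ given 3-CNF formulas with at most $n$ clauses each. Then satisfiability of a 3-CNF formula with $n$ clauses can be decided with $O(nK)$ calls and additional time polynomial in $n$ and $K$.*

**Proof.** Keep a list of restrictions of the input formula, such that the input is satisfiable exactly if some member is. For each of the at most $3n$ variables in turn, replace every member by its two restrictions. While the list has at least $K$ members, apply the procedure to $K$ of them and delete the one it returns. Both operations preserve the invariant. At the end, all members are constants. □

We also need a small network fragment whose total weight is hard to determine. Let $\Gamma_1,\dots,\Gamma_K$ be label cover instances with disjoint vertex sets. A *gadget* has hypothesis variables $J,U,U',Z,Z'$ and an evidence variable $F$.

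- The values of $J$ are the edges of all the instances and a symbol $*$. Its parent and distribution will be specified when the gadget is used.
- The children $U$ and $U'$ of $J$ are deterministically the left and right endpoints of $J$. Both equal $*$ if $J=*$.
- The child $Z$ of $U$ equals $*$ if $U=*$. For every vertex $u$, the set $\mathcal M(Z\mid u)$ contains all distributions on $\Sigma$. The child $Z'$ of $U'$ is defined likewise.
- The variable $F$ has parents $J,Z,Z'$. Its observed value has probability 1 if $J=*$ or if $(Z,Z')$ satisfies the edge $J$, and probability 0 otherwise.

**Proposition 4** *Given $J=*$, a gadget has exactly one assignment of non-zero weight, and that weight is always 1. No assignment with $J\neq*$ is admissible. If $J$ is uniform on the edges of $\Gamma_c$, the total weight of all assignments is at most $\operatorname{val}(\Gamma_c)$. One choice of local distributions attains this bound for all $c$.*

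**Proof.** The first claim is immediate. The second holds because every label has lower probability zero. Choosing distributions for $Z$ and $Z'$ amounts to choosing an independent random label for every vertex, and the total weight is then the expected fraction of satisfied edges. Optimal deterministic labellings attain the bound. They can be chosen simultaneously because the vertex sets are disjoint. □

The credal sets of a gadget are defined by probability intervals. Its moral graph has a tree decomposition with bags $\{J,Z,Z',F\}$, $\{J,U,Z\}$ and $\{J,U',Z'\}$, of width three.

### 4.2 The exponent two

The first lower bound holds on a fixed graph, where all hypotheses can be listed in polynomial time. It applies to lotteries, and hence also to single hypotheses.

**Theorem 3** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm outputs a lottery with exponent $2-\varepsilon$. This holds for networks with probability intervals on a fixed graph with eight variables and treewidth three.*

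**Proof.** Choose an integer $K\ge4/\varepsilon$, and then an integer $M$ with $\frac\varepsilon2\ln M>2\ln(2K)$. Given formulas $\varphi_1,\dots,\varphi_K$, construct label cover instances $\Gamma_c$ with $\delta=1/M$.

The network has a hypothesis variable $C$ that is uniform on $\{1,\dots,K\}$, and one gadget in which $J$ is a child of $C$. Given $C=c$, the variable $J$ equals $*$ with probability $1/(M+1)$, and is otherwise uniform on the edges of $\Gamma_c$. In addition, $C$ has a binary observed child $G$ with $\Pr(g\mid c)\in[1/M,1]$ for every $c$.

The admissible hypotheses are $\mathbf h_c=(c,*,\dots,*)$. The posterior of $\mathbf h_c$ is smallest when $\Pr(g\mid c)=1/M$, all other likelihoods of $g$ are 1, and the labellings are optimal. Thus

$$\frac1{p(\mathbf h_c)}=1+M\operatorname{val}(\Gamma_c)+M\sum_{c'\ne c}\big(1+M\operatorname{val}(\Gamma_{c'})\big).$$

Suppose that $\varphi_s$ is the only satisfiable formula. Then $1/p(\mathbf h_s)\le2KM$, whereas $1/p(\mathbf h)\ge M^2$ for all $\mathbf h\ne\mathbf h_s$. A lottery with $\mu(\mathbf h_s)\le1/K$ therefore satisfies

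$$\mathbb E_{\mathbf h\sim\mu}\,\rho(\mathbf h)\ge\Big(2-\frac\varepsilon2\Big)\ln M>(2-\varepsilon)\ln(2KM)\ge(2-\varepsilon)\rho^*.$$

Consequently, for a lottery with exponent $2-\varepsilon$, an index $c$ that minimises $\mu(\mathbf h_c)$ identifies a dispensable formula. Proposition 3 gives P = NP. □

### 4.3 From formulas to tests

To go beyond two, we need many hypotheses among which a good one is hard to find. The next proposition supplies them. Its proof combines the grouping of vertices used in birthday repetition [1] with checks on pairwise inconsistent answers, as in [9].

Write $[N]=\{1,\dots,N\}$. A *test* $\tau$ is a sequence of sets $\tau_1,\dots,\tau_L\subseteq[N]$. It *hits* a word $y\in[N]^L$ at position $b$ if $y_b\in\tau_b$.

**Proposition 5** *Fix $0<\eta<1$. There are integers $L=O(n^{0.8})$ and $N,T\le2^{O(n^{0.8}\log n)}$, depending only on $n$ and $\eta$, for which the following holds. From a 3-CNF formula with at most $n$ clauses, one can construct $T$ tests in time $2^{O(n^{0.8}\log n)}$, such that*

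1. *if the formula is satisfiable, some word is hit at no more than $\eta L$ positions by every test;*
2. *if it is unsatisfiable, every word is hit at $(1-\eta)L$ or more positions by some test.*

**Proof.** Let $q=\lceil1/\eta\rceil$, and construct a label cover instance $\Gamma$ with $\delta=\eta/(2q^2)$. Let $m$ be its number of edges. For large $n$ it has at most $n^{1.2}$ vertices. After adding isolated vertices, divide each side into $k=\lceil n^{0.4}\rceil$ parts of size $\lceil n^{0.8}\rceil$. Put $L=k^2$.

Take $2L$ copies of every edge. For each of the $L$ pairs of a left and a right part, divide the copies between these parts into *batches* of size $m$. Fewer than $m$ copies per pair remain unused, so there are at least $L$ batches. Keep exactly $L$ of them, as the positions of our words. A value $y_b$ at position $b$ is a labelling of the two parts of batch $b$, so $N=|\Sigma|^{2\lceil n^{0.8}\rceil}$. The value is *valid* if it satisfies all edges of the batch.

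A *conflict* consists of $q$ batches with a common part, a set of at most $q^2$ vertices of that part, and $q$ different labellings of this set, one assigned to each batch. Every collection of conflicts with pairwise disjoint batches defines a test. For this test, $\tau_b$ contains all invalid values. If $b$ belongs to one of the conflicts, $\tau_b$ also contains all values that extend the labelling assigned to $b$. A conflict is described by $O(\log n)$ bits, so there are $2^{O(L\log n)}$ tests. By repeating tests, we make their number depend only on $n$ and $\eta$.

If the formula is satisfiable, let $y$ consist of the restrictions of a satisfying labelling. All its values are valid, and it is hit at no more than one position of each conflict. Every test therefore hits at most $L/q\le\eta L$ positions.

Now let the formula be unsatisfiable, and let $y$ be any word. Repeatedly select $q$ unused positions with valid values that label a common part in $q$ different ways. At most $q^2$ vertices suffice to distinguish these labellings, which gives a conflict that hits all $q$ positions. When no further selection is possible, the resulting test hits every position outside the set $I$ of unused positions with valid values.

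The positions in $I$ provide fewer than $q$ different labellings of each part. For each part, choose one of these uniformly and independently, or an arbitrary labelling if there are none. Every edge copy in a batch of $I$ is then satisfied with probability at least $1/q^2$. These batches contain $|I|m$ of the $2Lm$ copies. Hence $|I|/(2Lq^2)\le\operatorname{val}(\Gamma)\le\delta$, and so $|I|\le\eta L$. □

### 4.4 The exponents between two and three

We now combine the tests with the gadget. Asymmetric credal sets let a failed test cost $\kappa$ units of $\rho$. The gadget adds one more unit if a particular other formula is satisfiable. Whichever hypothesis an algorithm returns, it thereby rules out one formula as the only satisfiable one.

**Theorem 4** *Let $\kappa\in[1,2]$ be rational and let $0<\varepsilon<1$. Assuming ETH, no deterministic polynomial-time algorithm outputs a hypothesis with exponent $1+\kappa-\varepsilon$ on all $\kappa$-balanced networks of treewidth at most three.*

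**Proof.** Choose a rational $\eta<\varepsilon/7$ and take $L,N,T$ from Proposition 5. Put $K=T+1$. Let $M\ge(2KN)^{1/\eta}$ be an integer, with polynomially many bits in $n$, for which $M^\kappa$ is also an integer. Let $r=\lceil L\log_2M\rceil$.

Consider formulas $\varphi_1,\dots,\varphi_K$ with at most $n$ clauses each. Index the $T$ tests of $\varphi_c$ by the $T$ numbers $c'\ne c$, and write them as $\tau^{c,c'}$. Also construct label cover instances $\Gamma_c$ with $\delta=1/2$.

*The credal sets.* For each position $b$, the network has a root hypothesis variable $Y_b$. It has *ordinary* values $(c,y)$, with $c\in[K]$ and $y\in[N]$, and *special* values $(c,\bot)$. For an ordinary value $v=(c,y)$ and any value $v'$ with first component $c'$, define

$$D_b(v,v')=\begin{cases}0&\text{if }v'=v\text{ or }v'=(c,\bot),\\ \kappa&\text{if }c'\ne c\text{ and }y\in\tau^{c,c'}_b,\\ 1&\text{otherwise.}\end{cases}$$

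The credal set of $Y_b$ consists of the distributions that satisfy

$$\theta(v')\le M^{D_b(v,v')}\,\theta(v)\quad\text{for all ordinary }v\text{ and all }v'.\tag{5}$$

For ordinary $v,v'$ and any $v''$, we claim that

$$D_b(v,v'')\le D_b(v,v')+D_b(v',v'').$$

This is clear if $v'=v$ or $v''=v'$. If $v''$ is the special value with the same first component as $v'$, then $D_b(v,v'')\le D_b(v,v')$. In all remaining cases, both terms on the right are at least 1, while the left-hand side is at most $\kappa\le2$.

It follows that, for ordinary $v$, the distribution $\theta^v$ proportional to $M^{D_b(v,\cdot)}$ belongs to the credal set. It attains all the bounds (5) for this $v$ simultaneously.

Ordinary values are admissible by (5). Special values are not, since their mass can be removed and the distribution renormalised. For distinct ordinary values,

$$\Delta_{Y_b}(v,v')\le M^\kappa\le\Delta_{Y_b}(v',v)^\kappa.$$

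Hence $Y_b$ is $\kappa$-balanced, with constant weights.

*The remaining variables.* A root hypothesis variable $C$ has values $(c,0)$ and $(c,1)$, with probabilities proportional to $1$ and $M^L$, respectively. For each $b$, a binary evidence variable $G_b$ has parents $C$ and $Y_b$. Its observed value has probability 1 in the following two cases, and probability 0 otherwise:

- $C=(c,0)$ and $Y_b$ is an ordinary value with first component $c$;
- $C=(c,1)$ and $Y_b=(c,\bot)$.

Finally, there are $r$ gadgets, whose variables $J$ are children of $C$. Given $(c,0)$, each $J$ equals $*$. Given $(c,1)$, each $J$ is uniform on the edges of $\Gamma_c$.

The network has treewidth at most three and size $2^{O(n^{0.8}\log n)}$. By Proposition 2, it is $\kappa$-balanced.

*The lower probabilities.* The admissible hypotheses are those with $C=(c,0)$, $Y_b=(c,y_b)$ for all $b$, and all gadget variables equal to $*$. Denote them by $\mathbf h(c,y)$. Their existence ensures that $\Pr(\mathbf e)>0$ throughout $\mathbb B$.

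Expand $\Pr(\mathbf e)/\Pr(\mathbf h(c,y)\,\mathbf e)$ over the values of $C$ and the $Y_b$. All terms are maximised together by the distributions $\theta^{(c,y_b)}$ and by optimal labellings in the gadgets. Therefore

$$\frac1{p(\mathbf h(c,y))}=\sum_{c'}\sum_{y'\in[N]^L}M^{\sum_bD_b((c,y_b),(c',y'_b))}+\sum_{c'}M^L\operatorname{val}(\Gamma_{c'})^r\,M^{\sum_bD_b((c,y_b),(c',\bot))}.\tag{6}$$

For $c'\ne c$, both sums over $b$ equal $L+(\kappa-1)j$, where $j$ is the number of positions at which $\tau^{c,c'}$ hits $y$. For $c'=c$, the first is at most $L$ and the second is zero.

Suppose that $\varphi_s$ is the only satisfiable formula, and let $y^*$ be the word given by the first part of Proposition 5. For $c'\ne s$ we have $M^L\operatorname{val}(\Gamma_{c'})^r\le M^L2^{-r}\le1$. For the hypothesis $\mathbf h(s,y^*)$, each of the $KN^L+K$ terms of Equation (6) is therefore at most $M^{(1+\eta)L}$. Since $2KN^L\le M^{\eta L}$, we obtain

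$$\rho^*\le(1+2\eta)L\ln M.$$

Now suppose in addition that $c\ne s$ and that $\tau^{c,s}$ hits $y$ at $(1-\eta)L$ or more positions. The term $c'=s$ of the second sum in Equation (6) then gives

$$\rho(\mathbf h(c,y))\ge(1+\kappa-\eta)L\ln M>(1+\kappa-\varepsilon)\rho^*,\tag{7}$$

where the last step uses $\eta<\varepsilon/7$ and $\kappa\le2$.

*Finding a dispensable formula.* Run an algorithm with exponent $1+\kappa-\varepsilon$ on the network. Since $p^*>0$, it returns some $\mathbf h(c,y)$. If a test $\tau^{c,c'}$ hits $y$ at $(1-\eta)L$ or more positions, then $\varphi_{c'}$ is dispensable by Inequality (7). If no test does, then $\varphi_c$ is satisfiable by Proposition 5, and every other formula is dispensable.

Proposition 3 now decides satisfiability in time $2^{O(n^{0.8}\log n)}$, contradicting ETH. □

Together with Proposition 2, Theorems 1–4 determine the exponents exactly.

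**Corollary 1** *Assume ETH, and fix an integer $w\ge3$ and a rational $\kappa\ge1$. On credal networks with full evidence and treewidth at most $w$, the smallest exponent attainable in polynomial time is*

- *$\min\{1+\kappa,3\}$ for a single hypothesis in $\kappa$-balanced networks;*
- *$3$ for a single hypothesis in arbitrary networks;*
- *$2$ for a lottery, in either class.*

The gap between the last two values does not conflict with the conjecture that P = BPP. Derandomisation would require a way to recognise a good hypothesis in the lottery, and evaluating lower probabilities is itself hard.

### 4.5 A special case with tractable inference

The preceding reductions use networks whose lower probabilities are hard to compute. One might hope to do better where the preprocessing of [5] removes all imprecision. By Proposition 5 of that paper, this happens under full evidence whenever only evidence variables are imprecise. To compute $p(\mathbf h)$, set the likelihoods whose parent assignment is compatible with $\mathbf h$ to their minima, and all others to their maxima.

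For these networks Theorem 1 gives exponent 2. The next theorem shows that this is still optimal.

**Theorem 5** *Let $0<\varepsilon<1$. Assuming ETH, no polynomial-time algorithm outputs a lottery with exponent $2-\varepsilon$ on trees of depth three in which only binary observed leaves are imprecise.*

**Proof.** Apply Proposition 5 to a formula $\varphi$, with a rational $\eta<\varepsilon/4$. Take $N$ pairwise orthogonal vectors $z(1),\dots,z(N)\in\{-1,1\}^{N'}$, where $N'$ is the least power of two with $N'\ge N$. These exist as rows of a Hadamard matrix.

The root $C$ is uniform on a set consisting of the value $0$ and all pairs $(\tau,I)$ of the following kind: $\tau$ is a test, $I\subseteq[L]$ has size at least $(1-\eta)L$, and $\tau_b\ne\emptyset$ for all $b\in I$. The root has children $Y_1,\dots,Y_L$, with values $(y,\sigma)\in[N]\times\{-1,1\}$.

- Given $C=0$, each $Y_b$ is uniform on the values with $\sigma=1$.
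- Given $C=(\tau,I)$, each $Y_b$ is uniform on the values with $\sigma=-1$, subject to $y\in\tau_b$ if $b\in I$.

Each $Y_b$ has $N'$ deterministic children $X_{b,i}=\sigma\,z(y)_i$. Every $X_{b,i}$ has an observed binary child, whose likelihood lies in $[\lambda,1]$ for each value of $X_{b,i}$. Here $\lambda=1/(|C|N^L)$, where $|C|$ is the number of values of $C$, so every non-zero prior probability $\Pr(\mathbf h)$ is at least $\lambda$. The tree has size $2^{O(n^{0.8}\log n)}$.

Let $S=LN'$. For admissible hypotheses, let $\operatorname{dist}(\mathbf h,\mathbf h')$ count the variables $X_{b,i}$ on which they differ, and let $R(\mathbf h)=\max_{\mathbf h'}\operatorname{dist}(\mathbf h,\mathbf h')$. Then

$$\frac1{p(\mathbf h)}=\sum_{\mathbf h'}\frac{\Pr(\mathbf h')}{\Pr(\mathbf h)}\,\lambda^{-\operatorname{dist}(\mathbf h,\mathbf h')},$$

and consequently

$$R(\mathbf h)-1\le\frac{\rho(\mathbf h)}{\ln(1/\lambda)}\le R(\mathbf h)+1.$$

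If $\varphi$ is unsatisfiable, every admissible hypothesis has an admissible opposite, with the same word $y$ and all signs reversed. For $C\ne0$, the opposite has $C=0$. For $C=0$, take a test that hits $y$ on a set $I$ of at least $(1-\eta)L$ positions. Hence $R(\mathbf h)=S$ for all admissible $\mathbf h$.

If $\varphi$ is satisfiable, take $C=0$ and the word $y^*$ from Proposition 5. By orthogonality, a position $b$ contributes at most $N'/2$ to the distance from another hypothesis, unless that hypothesis has $Y_b=(y^*_b,-1)$. This happens at no more than $\eta L$ positions inside $I$ and $\eta L$ positions outside it. Our hypothesis thus has $R\le(\frac12+\eta)S$.

For large $n$ we have $(2-\varepsilon)\big((\tfrac12+\eta)S+1\big)<S-1$. A lottery with exponent $2-\varepsilon$ therefore contains a hypothesis with $p(\mathbf h)>\lambda^{S-1}$ exactly if $\varphi$ is satisfiable. Each $p(\mathbf h)$ is obtained by one propagation in a Bayesian tree. This decides satisfiability in time $2^{O(n^{0.8}\log n)}$, contradicting ETH. □

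## 5 CONCLUSIONS AND FUTURE WORK

Under full evidence, a hypothesis with a guaranteed lower posterior probability can be chosen by MPE computations alone. For $\kappa$-balanced networks with $\kappa\le2$, replacing the credal sets of each variable by one table already gives the best deterministic exponent that polynomial time allows, assuming ETH. For general credal sets, the optimal exponents are 3 for a single hypothesis and 2 for a lottery.

Several cases remain open. Variables that are neither observed nor part of the hypothesis destroy the decomposition in Equation (2), and our results do not cover them, nor networks under epistemic irrelevance. Our reductions use variables with many values, so smaller exponents may be attainable when that number is bounded. Finally, we do not know whether ETH can be weakened to P ≠ NP in Theorems 4 and 5.
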